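# Minimax Rates for the Kernel von Mises Estimator of the Influence Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukhin's kernel von Mises estimator recovers the influence function (IF) of a statistical functional from $r$ pathwise derivatives along kernel principal components. It is known to be consistent along some tuning sequences, assuming that the IF is continuous in the underlying measure. We determine the optimal rates for functionals whose remainder is quadratic in the score. Our tool is a stability inequality that compares IFs at two possibly singular measures. (i) If the IFs lie in a ball of a reproducing kernel Hilbert space (rkHs), fewer than $\sqrt n$ derivatives in the sample weights give error $o(n^{-1/4})$ for every distribution, without density estimation or tuning. (ii) Over Sobolev classes we find the minimax risk up to constants, jointly in the sample size and the number of queries. It has four regimes, and a kernel von Mises estimator attains it in all of them.

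## 1 Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from $P$ and let $\theta(P)$ be a real parameter. If $\theta$ is pathwise differentiable, its derivative along a path with score $\phi$ equals $\int\psi_P\phi\,dP$ for a mean-zero function $\psi_P$, the IF. Standard errors and bias corrections are built from estimates of $\psi_P$. We ask how accurate such an estimate can be when $\theta$ is available only through numerical queries.

**Example 1.1.** For $\theta(P)=\int\Phi(p)\,dx$, with $p$ the density of $P$, the IF is $\Phi'(p)$ up to centering. It is as rough as $p$. For the least squares risk $\theta(P)=\min_{h\in\mathcal H}\int(y-h(x))^2dP$, the IF is the centered loss of the minimizer. If $\mathcal H$ is a class of smooth functions, this IF is smooth at every $P$, including discrete ones.

The optimal rate turns out to depend on this distinction. The smoothness of the IF at the true measure determines how many queries are needed. Its smoothness across the model, together with that of $p$, determines how many observations are needed.

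**Prior works** Finite differences toward smoothed point masses compute the IF one point at a time [Fra+15; CLV19; JWZ22]. Mukhin [Muk25, Theorem 3.3] instead expands a regularized IF in kernel principal components, with pathwise derivatives as coefficients. Theorem 4.7 there shows that the resulting estimator is consistent in $L^2(P)$ for some ranks $r(n)\to\infty$ and penalties $\lambda(n)\to0$. It assumes a consistent density estimator and continuity of $P\mapsto\psi_P$. That paper leaves rates open, in particular the rate $o(n^{-1/4})$ used in debiased machine learning. It also suggests differentiating in the sample weights, as in the infinitesimal jackknife [Jae72].

Existing quantitative results use the structure of $\theta$ or of the model. They cover Riesz representers of linear functionals of a regression [Che+20; Sin21], compositions of known primitives [Lue25], and the Monte Carlo error of computing the IF in a parametric model [Agr+24]. We know of no earlier minimax rate for the IF of a general nonlinear functional given as a black box.

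**Contribution** We use Mukhin's formula with one change: the principal components are centered and computed under the same pilot measure at which $\theta$ is differentiated.

Suppose that the density has smoothness $s$ in dimension $d$. Suppose also that the IF has smoothness $\beta\ge0$ across the model and $\alpha\ge\beta$ at the true measure. Our main result, Theorem 4.1, shows that the minimax squared $L^2(P)$ error with $r$ queries has order

$$r^{-2\alpha/d}+\varepsilon_n^*,\qquad \varepsilon_n^*:=\begin{cases} n^{-2s/(2s+d)}, & \beta\le s,\\ n^{-(s+\beta)/(2s+d)}, & s<\beta<d/2,\\ (\log n/n)^{1/2}, & s<\beta=d/2,\\ n^{-2\beta/(2\beta+d)}, & \beta>\max(s,d/2).\end{cases}\tag{1.1}$$

Thus the IF can be estimated faster than the density exactly when $\beta>s$. Theorem 3.4 gives a bound for any bounded kernel and any distribution, using only the sample weights. We also give error bounds that need only first-order differentiability, including one for the unmodified estimator of [Muk25].

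**Paper organization** Section 2 proves the stability inequality. Section 3 defines the estimator and bounds its error. Section 4 states the minimax theorem. The Appendix contains the longer proofs.

**Notation** We write $Qf=\int f\,dQ$, $\|f\|_Q^2=Qf^2$, and $V_Q(f)$ for the variance of $f$ under $Q$. The empirical measure is $P_n$. The constants $c,C$ may change from line to line, and $\lesssim,\asymp$ hide such constants. Where measurability is in doubt, expectations in upper bounds are outer expectations.

## 2 Stability of the influence function

Let $\mathcal V_Q$ be the set of measurable $v$ with $|v|\le1/2$ and $Qv=0$. The model $\mathcal P$ is a convex set of probability measures that contains $(1+v)Q$ whenever $Q\in\mathcal P$ and $v\in\mathcal V_Q$. Let $\mathcal F$ be a convex symmetric class of measurable functions bounded by $B$. Put $\mathcal G:=2\mathcal F=\mathcal F-\mathcal F$, and fix $L\ge8B$.

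**Assumption 2.1 [smooth functional].** *The map $\theta:\mathcal P\to\mathbb R$ is continuous along line segments, and for each $Q\in\mathcal P$ there is $f_Q\in\mathcal F$ with*

$$\big|\theta((1+v)Q)-\theta(Q)-Q(f_Qv)\big|\le\tfrac L2\,Qv^2,\qquad v\in\mathcal V_Q.\tag{2.1}$$

Appendix A verifies this assumption for Example 1.1. It also shows that the IF is $\psi_Q=f_Q-Qf_Q$, and that for all $Q,Q'\in\mathcal P$,

$$\theta(Q')-\theta(Q)=(Q'-Q)f\quad\text{for some }f\in\mathcal F.\tag{2.2}$$

Condition (2.1) compares only measures with a bounded likelihood ratio. It nevertheless controls the IF between any two measures.

**Theorem 2.2 [stability inequality].** *Under Assumption 2.1, for all $P,Q\in\mathcal P$,*

$$V_Q(f_Q-f_P)\le\frac52\,\sup_{g\in\mathcal G}\Big\{8L\,(Q-P)g+V_Q(g)-4V_P(g)\Big\}.\tag{2.3}$$

*Proof.* Let $F(M):=\theta(M)-\theta(P)-(M-P)f_P$. By (2.2), $|F(M)-F(M')|\le\sup_{g\in\mathcal G}(M-M')g$. Taking $M'=(1+v)P$ and using (2.1) at $P$ gives

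$$|F(M)|\le\inf_{v\in\mathcal V_P}\sup_{g\in\mathcal G}\Big\{(M-P)g-P(gv)+\tfrac L2Pv^2\Big\}.$$

The set $\mathcal V_P$ is convex and weakly compact in $L^2(P)$. The expression in braces is convex and weakly lower semicontinuous in $v$, and affine in $g$ on the convex set $\mathcal G$. Under these conditions the infimum and supremum commute [Fan53]. For a given $g$, the choice $v=(g-Pg)/L$ is admissible because $L\ge8B$. Hence

$$|F(M)|\le\sup_{g\in\mathcal G}\Big\{(M-P)g-\frac{V_P(g)}{2L}\Big\},\qquad M\in\mathcal P.\tag{2.4}$$

Write the supremum in (2.3) as $8LZ$. Put $\Delta=f_Q-f_P$, $V=V_Q(\Delta)$ and $t=1/(5L)$. Then $v=t(\Delta-Q\Delta)$ belongs to $\mathcal V_Q$. For $M=(1+v)Q$, condition (2.1) at $Q$ gives

$$F(M)-F(Q)\ge(t-Lt^2/2)V.$$

On the other hand,

$$(M-Q)g=t\operatorname{Cov}_Q(g,\Delta)\le \frac{V_Q(g)}{8L}+2Lt^2V.$$

So (2.4) gives $F(M)\le Z+2Lt^2V$, and also $-F(Q)\le Z$. Therefore $(t-5Lt^2/2)V\le2Z$, that is, $V\le20LZ$. □

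The duality behind (2.4) is familiar from infimal convolutions of divergences with integral probability metrics [Bir+22] and from balancing weights [HW21]. The second step is Landau's classical argument that a small function with bounded curvature has a small derivative.

> **Main idea:** *Because the IF is a gradient, a restriction on its shape as a function of $x$ limits how fast it can change with the measure.*

The negative variance term in (2.3) is essential. A bound by $\sup_g(Q-P)g$ alone is generally of order at least $n^{-1/2}$, and so cannot give an error below $n^{-1/4}$. With the variance term and $Q=P_n$, the right side is an offset empirical process of the kind studied in [LRS15].

## 3 Spectral von Mises estimator

### 3.1 Principal components of the pilot

Let $K$ be a measurable positive semidefinite kernel with $K(x,x)\le\kappa$ and separable rkHs $H$. Write $K_x=K(\cdot,x)$. The covariance operator $C_Q$ on $H$ is defined by $\langle h,C_Qh\rangle_H=V_Q(h)$, and its trace is at most $\kappa$. Let $\sigma_1(Q)\ge\sigma_2(Q)\ge\dots$ be its eigenvalues, with $H$-orthonormal eigenvectors $u_j$. The functions

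$$e_j:=(u_j-Qu_j)/\sqrt{\sigma_j(Q)}$$

are bounded, have $Q$-mean zero, and are orthonormal in $L^2(Q)$. For a pilot $Q$, a rank $r\ge0$ and a penalty $\lambda\ge0$, define

$$\hat\psi^r_\lambda:=\sum_{j\le r}w_j\Big[\frac d{dt}\theta\big((1+te_j)Q\big)\Big]_{t=0}e_j,\qquad w_j:=\frac1{1+2\lambda/\sigma_j(Q)}.\tag{3.1}$$

Terms with $\sigma_j(Q)=0$ are omitted, and ties are broken arbitrarily. For $Q=P_n$, the $e_j$ come from the centered Gram matrix and each path reweights the observations.

Under Assumption 2.1, a forward difference with step $t\le1/(2\max_{j\le r}\|e_j\|_\infty)$ approximates each derivative within $Lt/2$. This changes (3.1) uniformly by at most $(Lt/2)\sum_{j\le r}\|e_j\|_\infty$, which can be made arbitrarily small before any query is made. So $r+1$ values of $\theta$ can replace the $r$ derivatives.

**Lemma 3.1 [spectral filter].** *Let $Sf:=\sum_{j\le r}w_jQ(fe_j)e_j$. Then $\hat\psi^r_\lambda=S\psi_Q$, and $I-S$ is a contraction on $L^2(Q)$. For $h\in H$ we have $Sh=h'-Qh'$ for some $h'\in H$ with*

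$$\|h'\|_H\le\|h\|_H,\qquad V_Q(h-h')\le(\sigma_{r+1}(Q)+\lambda)\|h\|_H^2.$$

*Proof.* The $j$th derivative in (3.1) is $Q(\psi_Qe_j)$, and $0\le w_j\le1$. This proves the first two claims. Since $Q(he_j)=\sqrt{\sigma_j}\langle h,u_j\rangle_H$, we can take $h'=\sum_{j\le r}w_j\langle h,u_j\rangle_Hu_j$. The variance bound follows from $\sigma_j(1-w_j)^2\le\lambda$ for $j\le r$ and $\sigma_j\le\sigma_{r+1}$ for $j>r$. □

### 3.2 Arbitrary differentiable functionals

This subsection does not use Assumption 2.1. Define the approximation error and the effective dimension by

$$\mathcal A_P(\tau):=\inf_{h\in H}\big\{V_P(\psi_P-h)^{1/2}+\sqrt\tau\|h\|_H\big\},\qquad \mathcal N(\mu):=\sum_j\frac{\sigma_j(P)}{\sigma_j(P)+\mu}.$$

If $H+\mathbb R$ is dense in $L^2(P)$, then $\mathcal A_P(\tau)\to0$ as $\tau\to0$. By dominated convergence, $\mu\mathcal N(\mu)\to0$ as $\mu\to0$.

**Theorem 3.2 [oracle inequality].** *Let $\theta$ be pathwise differentiable at $P$ and $Q$, and suppose $a^{-1}\le dQ/dP\le a$. For all $r\ge0$ and $\lambda\ge0$,*

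$$\|\hat\psi^r_\lambda-\psi_P\|_P\le(1+a)\|\psi_Q-\psi_P\|_P+a\,\mathcal A_P\big(\sigma_{r+1}(P)+\lambda\big).$$

*Proof.* For $h\in H$, Lemma 3.1 gives

$$\|\hat\psi^r_\lambda-\psi_Q\|_Q\le V_Q(\psi_Q-h)^{1/2}+(\sigma_{r+1}(Q)+\lambda)^{1/2}\|h\|_H.$$

We have $V_Q\le aV_P$, so $\sigma_{r+1}(Q)\le a\sigma_{r+1}(P)$ by the min-max principle. Now use $\|\cdot\|_P\le\sqrt a\|\cdot\|_Q$ and the triangle inequality, and minimize over $h$. □

For a dense rkHs and such a pilot, convergence of $\psi_Q$ to $\psi_P$ therefore gives consistency for *every* choice of $r\to\infty$ and $\lambda\to0$.

The estimator in [Muk25, (4.6)] takes its components from $P_n$ but differentiates at a density estimate $Q$. The usual analysis of ridge estimators [CD07; Sin21] adapts to it and yields one further term.

**Proposition 3.3 [unmodified estimator].** *Suppose $H\subset L^2_0(P)$, $Q\ll P$, and $\theta$ is pathwise differentiable at $P$ and $Q$. Let $(\hat\sigma_j,\hat u_j)$ be the eigenpairs of $T_n=n^{-1}\sum_iK_{X_i}\otimes K_{X_i}$, and let $\tilde\psi=\sum_{j\le r}Q(\psi_Q\hat u_j)\hat u_j/(\hat\sigma_j+2\lambda)$. For deterministic sequences $r$ and $\lambda>0$ with $\mathcal N(\lambda)=o(n\lambda)$,*

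$$\|\tilde\psi-\psi_P\|_P=O_P\Big(\big\|\psi_Q\tfrac{dQ}{dP}-\psi_P\big\|_P+\mathcal A_P(\sigma_{r+1}(P)+\lambda)+n^{-1/2}\min\big\{\lambda^{-1},\|\psi_P\|_\infty^2\mathcal N(\lambda)\big\}^{1/2}\Big).$$

*The condition on $\lambda$ holds whenever $\lambda\to0$ and $\lambda\ge n^{-1/2}$.*

### 3.3 Perturbing the sample weights

The empirical measure is typically singular to $P$, so Theorem 3.2 does not apply to it. Theorem 2.2 does.

**Theorem 3.4 [rates without a density estimate].** *Let $\mathcal P$ consist of all probability measures. Let Assumption 2.1 hold with $\mathcal F=\{\|f\|_H\le R\}$ and $L\ge8R\sqrt\kappa$. Take $Q=P_n$ and put*

$$\varepsilon_n(P):=\inf_{\mu>0}\big\{R^2\mu+L^2\mathcal N(\mu)/n\big\}.$$

*There is a universal constant $C$ such that the following hold for every $P$ and $n$.*

*(i) For all $r\ge0$ and $\lambda\ge0$,*

$$E\|\hat\psi^r_\lambda-\psi_P\|_P^2\le C\big\{R^2(\sigma_{r+1}(P)+\lambda)+\varepsilon_n(P)\big\}.$$

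*(ii) Let $\hat r:=\min\{r\ge0:\sigma_{r+1}(P_n)\le\kappa(r+1)/n\}$. Then*

$$E\|\hat\psi^{\hat r}_0-\psi_P\|_P^2\le C\varepsilon_n(P),\qquad \hat r<\sqrt n,\qquad E\hat r\le\frac{Cn\,\varepsilon_n(P)}{\kappa R^2}.$$

Proposition 3.3 and Theorem 3.4 are proved in Appendix B. The bound in (i) involves no eigengap, and it does not grow as $r$ increases or $\lambda$ decreases.

Since $\mu\mathcal N(\mu)\to0$, taking $\mu$ to be an arbitrarily small multiple of $n^{-1/2}$ shows that $\varepsilon_n(P)=o(n^{-1/2})$. So the error in (ii) is $o_P(n^{-1/4})$ for every $P$. If $\sigma_j(P)\lesssim j^{-b}$ with $b>1$, the squared error is $O(n^{-b/(b+1)})$ and the expected number of derivatives is $O(n^{1/(b+1)})$.

## 4 Minimax rates in Sobolev classes

Let the sample space be the torus $\mathbb T^d$, and let $\mathcal P$ be the set of absolutely continuous probability measures. In terms of Fourier coefficients, put $\|f\|_{H^t}^2=\sum_{\ell\in\mathbb Z^d}(1+|\ell|^2)^t|f_\ell|^2$. Fix $s>0$, $\alpha>0$ and $0\le\beta\le\alpha$. Let $\mathcal C$ be the class of pairs $(\theta,P)$ such that:

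1. the density of $P$ satisfies $1/2\le p\le2$ and the Hölder bound $\|p-1\|_{C^s}\le1$;
2. Assumption 2.1 holds with $L=8$ and $\mathcal F=\{f:\|f\|_\infty\le1,\ \|f\|_{H^\beta}\le1\}$;
3. $\|f_P\|_{H^\alpha}\le1$.

A *procedure with budget $r$* observes the sample, makes at most $r+1$ queries, and returns a function $\hat\psi$. A query is a value or a pathwise derivative of $\theta$ at any measure in $\mathcal P$. Queries may be randomized and may depend on earlier answers.

Our pilot is a standard kernel density estimator. Fix a smooth even $\eta:\mathbb R^d\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. With $N=n^{1/(2s+d)}$, put

$$\Lambda_N(x)=\sum_\ell\eta(\ell/N)e^{2\pi i\ell\cdot x},\qquad \tilde q(x)=\frac1n\sum_{i=1}^n\Lambda_N(x-X_i).\tag{4.1}$$

Let $Q$ have density $\tilde q$ if $1/4\le\tilde q\le3$ everywhere, and let $Q$ be uniform otherwise.

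**Theorem 4.1 [minimax optimality of the kernel von Mises estimator].** *For all $r\ge1$ and $n\ge n_0$, with $\varepsilon_n^*$ as in (1.1),*

$$\inf_{\hat\psi\text{ with budget }r}\ \sup_{(\theta,P)\in\mathcal C}E\|\hat\psi-\psi_P\|_P^2\ \asymp\ r^{-2\alpha/d}+\varepsilon_n^*.$$

*The constants and $n_0$ depend only on $s,\alpha,\beta,d$. Moreover:*

*(i) The rate is attained by (3.1) with the pilot above, $\lambda=0$, and $H=H^\nu$ for any fixed $\nu>d/2$ with $\nu\ge\alpha$.*

*(ii) For each $n\ge n_0$, the lower bound $c\,\varepsilon_n^*$ holds for a single functional that is completely known to the procedure.*

*Proof.* Appendix C gives the details of the following three steps. The upper bound combines Theorems 2.2 and 3.2. The lower bound in $r$ uses linear functionals with a Gaussian prior, a standard method in information-based complexity [TWW88].

The lower bound in $n$ starts from Nemirovski's idea of placing signed bumps at the words of a code [Nem00; KZ21]. This gives a functional $G$ whose sign cannot be learned from the sample. We build $G$ so that its curvature is controlled at every measure, and use logarithmically many scales when $s<\beta=d/2$. Multiplying $G$ by a rapidly oscillating function of one moment then transfers the unknown sign to the IF. □

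**Corollary 4.2 [the $n^{-1/4}$ threshold].** *Root mean squared error $o(n^{-1/4})$ is attainable uniformly over $\mathcal C$ with budgets $r_n$ if and only if $\max(s,\beta)>d/2$ and $r_n/n^{d/(4\alpha)}\to\infty$.*

This follows by comparing (1.1) with $n^{-1/2}$.

The sample term $\varepsilon_n^*$ does not involve $\alpha$. Indeed, in the proof of (ii) the true IF is a multiple of one known cosine, up to centering. In the second regime, the *squared* error of the IF has the order of the *unsquared* error of density estimation in a dual norm of smoothness $\beta$ [USP19].

The functionals in both lower bounds satisfy Assumption 2.1 on the set of all probability measures. Taking $s<\alpha=\beta$ therefore shows that Theorem 3.4 is sharp for $H=H^\beta$, $\beta>d/2$, in both $n$ and $r$.

**Limitations and future work** Theorems 3.4 and 4.1 require Assumption 2.1, which is stronger than pathwise differentiability. It excludes quantiles, to which only Section 3.2 applies. The rates are worst-case rates, the hardest functional depends on $n$, and particular functionals can be easier. The pilot (4.1) uses $s$, and we do not study adaptation to it. We count queries to $\theta$ and treat both their answers and the principal components as exact.

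## References

[Agr+24] R. Agrawal, S. Witty, A. Zane, and E. Bingham. "Automated efficient estimation using Monte Carlo efficient influence functions". *NeurIPS* (2024).

[Bir+22] J. Birrell et al. "$(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics". *JMLR* 23 (2022).

[CD07] A. Caponnetto and E. De Vito. "Optimal rates for the regularized least-squares algorithm". *Foundations of Computational Mathematics* 7 (2007).

[Che+20] V. Chernozhukov, W. Newey, R. Singh, and V. Syrgkanis. "Adversarial estimation of Riesz representers". arXiv:2101.00009.

[CLV19] M. Carone, A. Luedtke, and M. van der Laan. "Toward computerized efficient estimation in infinite-dimensional models". *JASA* (2019).

[Fan53] K. Fan. "Minimax theorems". *PNAS* 39 (1953).

[Fra+15] C. Frangakis et al. "Deductive derivation and Turing-computerization of semiparametric efficient estimation". *Biometrics* 71 (2015).

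[HW21] D. Hirshberg and S. Wager. "Augmented minimax linear estimation". *Annals of Statistics* 49 (2021).

[Jae72] L. Jaeckel. *The infinitesimal jackknife*. Bell Laboratories memorandum, 1972.

[JWZ22] M. Jordan, Y. Wang, and A. Zhou. "Empirical Gateaux derivatives for causal inference". *NeurIPS* (2022).

[KZ21] V. Koltchinskii and M. Zhilova. "Efficient estimation of smooth functionals in Gaussian shift models". *Annales de l'IHP, Probabilités et Statistiques* 57 (2021).

[LRS15] T. Liang, A. Rakhlin, and K. Sridharan. "Learning with square loss: localization through offset Rademacher complexity". *COLT* (2015).

[Lue25] A. Luedtke. "Simplifying debiased inference via automatic differentiation and probabilistic programming". *JRSS B* (2025).

[Muk25] Y. Mukhin. "Kernel von Mises formula of the influence function". *NeurIPS* (2025).

[MZ03] R. Meir and T. Zhang. "Generalization error bounds for Bayesian mixture algorithms". *JMLR* 4 (2003).

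[Nem00] A. Nemirovski. *Topics in non-parametric statistics*. Lecture Notes in Mathematics 1738. Springer, 2000.

[Sin21] R. Singh. "Kernel ridge Riesz representers: generalization, mis-specification, and the counterfactual effective dimension". arXiv:2102.11076.

[Tsy09] A. Tsybakov. *Introduction to nonparametric estimation*. Springer, 2009.

[TWW88] J. Traub, G. Wasilkowski, and H. Woźniakowski. *Information-based complexity*. Academic Press, 1988.

[USP19] A. Uppal, S. Singh, and B. Póczos. "Nonparametric density estimation and convergence rates for GANs under Besov IPM losses". *NeurIPS* (2019).

## A Pathwise derivatives and examples

**Mean value property** Let $Q_t=(1-t)Q+tQ'$. For $0<t<1$, the measure $Q'-Q$ has a bounded density with respect to $Q_t$. Hence (2.1) at $Q_t$ gives $\frac d{dt}\theta(Q_t)=(Q'-Q)f_{Q_t}$. Continuity on $[0,1]$ and the mean value theorem give (2.2).

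**Influence function** A path $Q_t$ that is differentiable in quadratic mean with score $\phi$ satisfies $Q_t=(1+t\phi)Q+o(t)$ in total variation. For bounded $v$ with $Qv=0$, (2.2) gives

$$|\theta(Q_t)-\theta((1+tv)Q)|\le B|t|\,Q|\phi-v|+o(t).$$

Apply (2.1) and let $v\to\phi$ in $L^1(Q)$. The derivative along the path is then $Q(f_Q\phi)$, so $\psi_Q=f_Q-Qf_Q$.

**Integral functionals** Let $\Phi\in C^2[0,\infty)$ with $\Phi'(u)$ and $u\Phi''(u)$ bounded. Taylor's formula gives (2.1) for $\theta(Q)=\int\Phi(q)\,dx$, with $f_Q=\Phi'(q)$ and remainder at most $\sup_u|u\Phi''(u)|\,Qv^2$. After scaling, this is the case $\beta=0$. It covers $\int p^2$ and the entropy once $\Phi$ is modified outside $[1/8,5]$. The modification affects neither $\psi_P$ nor any query made by the estimator of Section 4.

**Least squares** Let $\mathcal H$ be convex and compact in the uniform norm, with $|y|\le1$ and $|h|\le1$. Write $\ell_h=(y-h(x))^2$, let $h_Q$ minimize $Q\ell_h$, and put $f_Q=\ell_{h_Q}$. Convexity gives $Q(\ell_h-f_Q)\ge\|h-h_Q\|_Q^2$. Also $|Q(v(\ell_h-f_Q))|\le4\|v\|_Q\|h-h_Q\|_Q$. The remainder in (2.1) therefore lies in $[-4Qv^2,0]$, and we can take $\mathcal F$ to be the symmetric convex hull of the losses.

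Both examples are Lipschitz in total variation, hence continuous along segments.

## B Spectral estimator

### B.1 Proof of Proposition 3.3

Put $\tau=2\lambda$, $U=C_P+\tau$ and $U_n=T_n+\tau$. Since $H\subset L_0^2(P)$, we have $ET_n=C_P$, and

$$E\|U^{-1/2}(T_n-C_P)U^{-1/2}\|_{\rm HS}^2\le\frac{\kappa\mathcal N(\tau)}{n\tau}\to0.$$

So $U/2\preceq U_n\preceq3U/2$ with probability tending to one, and we work on this event.

Let $\Pi$ be the projection on the eigenvectors used in $\tilde\psi$, and let $z=Q(\psi_QK_\cdot)$. Then $\tilde\psi=\Pi U_n^{-1}z$. For any deterministic $h\in H$,

$$\tilde\psi-h=\Pi U_n^{-1}(z-T_nh-\tau h)-(I-\Pi)h.$$

Using $\|\cdot\|_P\le\sqrt2\|U_n^{1/2}\cdot\|_H$ and $\hat\sigma_{r+1}+\tau\le\frac32(\sigma_{r+1}(P)+\tau)$, we get

$$\|\tilde\psi-h\|_P\lesssim\|U_n^{-1/2}(z-T_nh)\|_H+(\sigma_{r+1}(P)+\tau)^{1/2}\|h\|_H.$$

Now decompose

$$z-T_nh=P\big[(\psi_Q\tfrac{dQ}{dP}-\psi_P)K_\cdot\big]+(P-P_n)[\psi_PK_\cdot]+P_n[(\psi_P-h)K_\cdot].$$

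After applying $U^{-1/2}$, the first term has norm at most $\|\psi_Q\,dQ/dP-\psi_P\|_P$. The second has mean squared norm at most

$$n^{-1}\min\{\kappa\|\psi_P\|_P^2/\tau,\ \|\psi_P\|_\infty^2\mathcal N(\tau)\}.$$

Replacing $U$ by $U_n$ costs a factor $\sqrt2$ in norm. After applying $U_n^{-1/2}$, the third term has norm at most $\|\psi_P-h\|_{P_n}$, whose mean square is $\|\psi_P-h\|_P^2$. Markov's inequality and a nearly optimal $h$ give the bound.

For the last claim, write $\mathcal N(\lambda)/(n\lambda)=\lambda\mathcal N(\lambda)/(n\lambda^2)$. □

### B.2 Proof of Theorem 3.4

For $g\in\mathcal G$ put $\bar g=g-Pg$, so that $|\bar g|\le L/2$. Define

$$W:=\sup_{g\in\mathcal G}\Big\{8L|P_n\bar g|+|(P_n-P)\bar g^2|-\tfrac12V_P(g)\Big\}.$$

**Expectation of $W$** The variable $W$ is the largest of four nonnegative suprema of $(P_n-P)\varphi(\bar g)-V_P(g)/2$, where $\varphi(u)=\pm8Lu\pm u^2$. Each $\varphi$ is $9L$-Lipschitz on $[-L/2,L/2]$.

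Let $\xi_i$ be independent random signs. We use the following form of the contraction inequality [MZ03]. If $|a_i(g)-a_i(g')|\le|b_i(g)-b_i(g')|$ for all $i,g,g'$, then for any function $c$,

$$E\sup_g\Big\{c(g)+\sum_i\xi_ia_i(g)\Big\}\le E\sup_g\Big\{c(g)+\sum_i\xi_ib_i(g)\Big\}.$$

By symmetrization and contraction, each of the four expectations is at most

$$2E\sup_{g\in\mathcal G}\Big\{9L\langle g,\zeta\rangle_H-\tfrac14\langle g,C_Pg\rangle_H\Big\},\qquad\zeta:=\frac1n\sum_i\xi_i(K_{X_i}-PK_\cdot).$$

Add the nonnegative quantity $R^2\mu-\mu\|g\|_H^2/4$ inside the braces and maximize over all of $H$. The supremum is then at most $R^2\mu+81L^2\langle\zeta,(C_P+\mu)^{-1}\zeta\rangle_H$. Since $E[\zeta\otimes\zeta]=C_P/n$, we obtain

$$EW\le648\,\varepsilon_n(P).\tag{B.1}$$

**Bounds in terms of $W$** The definition of $W$ and the inequality $(P_n\bar g)^2\le L|P_n\bar g|$ give, for every $g\in\mathcal G$,

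$$8L|P_n\bar g|+P_n\bar g^2\le\tfrac32V_P(g)+W,\qquad V_P(g)\le2V_{P_n}(g)+2W.\tag{B.2}$$

The first inequality has two consequences, one through Theorem 2.2 and one through the min-max principle on the sphere $\|g\|_H=2R$:

$$V_{P_n}(f_{P_n}-f_P)\le\tfrac52W,\qquad R^2\sigma_{r+1}(P_n)\le\tfrac32R^2\sigma_{r+1}(P)+\tfrac14W.\tag{B.3}$$

Apply Lemma 3.1 to $h=f_{P_n}$. It gives $\hat\psi^r_\lambda=h'-P_nh'$ with $h'\in\mathcal F$. For $g=h'-f_P\in\mathcal G$,

$$V_{P_n}(g)\le2R^2(\sigma_{r+1}(P_n)+\lambda)+5W,\qquad\hat\psi^r_\lambda-\psi_P=\bar g-P_n\bar g-P_n\psi_P.$$

By (B.2) and $(P_n\bar g)^2\le P_n\bar g^2$, the following holds simultaneously for all $r$ and $\lambda$:

$$\|\hat\psi^r_\lambda-\psi_P\|_P^2\le16R^2(\sigma_{r+1}(P_n)+\lambda)+50W+2(P_n\psi_P)^2.\tag{B.4}$$

We also have $E(P_n\psi_P)^2\le R^2\sigma_1(P)/n\le\varepsilon_n(P)$. The last inequality holds because every $\mu$ satisfies either $\mu\ge\sigma_1(P)$ or $\mathcal N(\mu)\ge1/2$. Part (i) now follows from (B.1), (B.3) and (B.4).

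**Data-driven rank** If $\hat r\ge1$, then $\kappa\hat r/n<\sigma_{\hat r}(P_n)\le\kappa/\hat r$, so $\hat r<\sqrt n$. For any $r$, considering the cases $\hat r<r$, $\hat r=r$ and $\hat r>r$ shows that

$$\max\{\sigma_{\hat r+1}(P_n),\kappa\hat r/n\}\le\max\{\sigma_{r+1}(P_n),\kappa r/n\}.$$

Given $\mu$, take $r=\#\{j:\sigma_j(P)>\mu\}$. Then $r\le2\mathcal N(\mu)$ and $\sigma_{r+1}(P)\le\mu$. Part (ii) follows from (B.1), (B.3) and (B.4) after minimizing over $\mu$. □

## C Proof of Theorem 4.1

### C.1 Upper bound

The kernel $\Lambda_N$ is the periodization of a rescaled Schwartz function with integral one and vanishing higher moments. Taylor's formula therefore gives $\|E\tilde q-p\|_\infty\lesssim N^{-s}$. Also $\|\Lambda_N\|_\infty+\int\Lambda_N^2\lesssim N^d$ and $\|\nabla\Lambda_N\|_\infty\lesssim N^{d+1}$.

Let $\mathcal E=\{\|\tilde q-p\|_\infty\le1/4\}$. Bernstein's inequality on a grid of mesh $cN^{-d-1}$ gives, for large $n$,

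$$\Pr(\mathcal E^c)\lesssim N^{d(d+1)}e^{-cn/N^d}\lesssim1/n.$$

On $\mathcal E$ the pilot has density $\tilde q\le2p$. Put

$$Z:=\sup_{g\in\mathcal G}\{64(Q-P)g-2V_P(g)\}.$$

Theorem 2.2 gives $V_Q(f_Q-f_P)\le5Z/2$ on $\mathcal E$. Let $x=(Q-P)f_P\in[-2,2]$. Taking $g=xf_P$ shows that $62x^2\le Z$. Hence, on $\mathcal E$,

$$\|\psi_Q-\psi_P\|_Q^2=V_Q(f_Q-f_P)+x^2\le3Z.$$

Every $g\in\mathcal G$ satisfies $2V_P(g)\ge\sum_{\ell\ne0}|g_\ell|^2$ and $\sum_{\ell\ne0}|\ell|^{2\beta}|g_\ell|^2\le4$. Let $u=\tilde q-p$. Maximizing one Fourier coefficient at a time gives, on $\mathcal E$ and for any $\mu\ge0$,

$$Z\le4\mu+32^2\sum_{\ell\ne0}\frac{|u_\ell|^2}{1+\mu|\ell|^{2\beta}}.$$

The variance of $u_\ell$ is at most $1/n$, and it vanishes for $|\ell|>2N$. The mean of $u_\ell$ vanishes for $|\ell|\le N$, and $\sum|Eu_\ell|^2\lesssim N^{-2s}=N^d/n$. The means therefore contribute at most $CN^d/(n(1+\mu N^{2\beta}))$, which is absorbed by the sum in the resulting bound

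$$E[Z1_{\mathcal E}]\lesssim\mu+\frac1n\sum_{0<|\ell|\le2N}\frac1{1+\mu|\ell|^{2\beta}}.$$

This sum is always $O(N^d)$. It is also $O(N^{d-2\beta}/\mu)$ if $\beta<d/2$, $O(\log(2N)/\mu)$ if $\beta=d/2$, and $O(\mu^{-d/(2\beta)})$ if $\beta>d/2$. Taking $\mu=\varepsilon_n^*$ gives $E[Z1_{\mathcal E}]\lesssim\varepsilon_n^*$ in all four regimes.

We always have $1/8\le dQ/dP\le8$ and $|\psi_Q-\psi_P|\le4$. It follows that $E\|\psi_Q-\psi_P\|_P^2\lesssim\varepsilon_n^*$.

Finally, comparison with Lebesgue measure gives $\sigma_{r+1}(P)\lesssim r^{-2\nu/d}$. The Fourier truncation $h$ of $f_P$ to $|\ell|\le r^{1/d}$ satisfies $\|f_P-h\|_P\lesssim r^{-\alpha/d}$ and $\|h\|_{H^\nu}\lesssim r^{(\nu-\alpha)/d}$. So $\mathcal A_P(\sigma_{r+1}(P))\lesssim r^{-\alpha/d}$, and Theorem 3.2 with $a=8$ proves (i).

### C.2 Lower bound in the number of queries

Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$. For an integer $m$, put $k=m^d$ and $\varphi_{m,j}(x)=\varphi(mx-j)$ for $j\in\{0,\dots,m-1\}^d$. For every $t\ge0$,

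$$\Big\|\sum_ja_j\varphi_{m,j}\Big\|_{H^t}\le C_t\,m^t\Big(\frac1k\sum_ja_j^2\Big)^{1/2}.\tag{C.1}$$

For integer $t$ this follows from the disjoint supports, and for other $t$ by interpolation.

Choose $m$ with $2(r+1)\le k\lesssim r$. Let $P$ be uniform and let $\theta(Q)=Qf$, where

$$f=\tau\sum_j\xi_j\varphi_{m,j},\qquad \xi\sim N(0,I_k),\qquad\tau=cm^{-\alpha}.$$

By (C.1) and $E\max_j|\xi_j|\le\sqrt{2\log(2k)}$, a small $c$ ensures that $(\theta,P)\in\mathcal C$ with probability at least $3/4$. Extend the procedure arbitrarily, within its budget, to the remaining values of $\xi$.

Condition on the sample and on the procedure's randomness, both of which are independent of $\xi$. Each answer is a linear form in $\xi$ determined by the earlier answers. By induction, given all answers, $\xi$ is standard Gaussian on an affine subspace of dimension $D\ge k/2$.

Take two conditionally independent copies $\xi,\xi'$, with IFs $\psi,\psi'$. They satisfy

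$$\|\psi-\psi'\|_P^2\ge\tau^2V_P(\varphi)\,|\xi-\xi'|^2/k,\qquad|\xi-\xi'|^2\sim2\chi^2_D.$$

Chernoff's bound gives $\Pr(\chi^2_D\le xD)\le(ex)^{D/2}$ for $x<1$. So for a small $c'$, the event $\|\psi-\psi'\|_P\le2c'\tau$ has conditional probability at most $1/4$. By the triangle inequality, $\|\hat\psi-\psi\|_P\le c'\tau$ then has conditional probability at most $1/2$.

With probability at least $1/4$, therefore, $(\theta,P)\in\mathcal C$ and the error exceeds $c'\tau$. The maximal risk is thus at least of order $\tau^2\asymp r^{-2\alpha/d}$.

### C.3 Lower bound in the sample size

We choose a large integer $\Gamma$, then a small $c_0$, then a small $c_1$, all independent of $n$. Put $\delta^2=\varepsilon_n^*$ and $\rho_m=c_0(m^d/n)^{1/2}$. At scale $m$ we continue to write $k=m^d$.

**Scales** Define a set $\mathcal M$ of $J$ integers as follows.

- In the first two regimes of (1.1), $\mathcal M=\{\lceil n^{1/(2s+d)}\rceil\}$, so $\rho_m\asymp m^{-s}$.
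- In the fourth regime, $\mathcal M=\{\lceil n^{1/(2\beta+d)}\rceil\}$, so $\rho_m\asymp m^{-\beta}$.
- In the third regime, fix $a$ with $1/(2d)<a<1/(2s+d)$, and let $\mathcal M$ consist of the powers of $\Gamma$ in $[n^a,n^{1/(2s+d)}]$. Then $J\asymp\log n$ and $m^\beta/\rho_m\asymp\sqrt n$.

Write $\rho=\min_m\rho_m$. In every case $\sqrt n\,\delta\to\infty$, and

$$\sum_m\rho_mm^s\le Cc_0,\qquad\delta\lesssim\rho,\qquad\delta^2J^{-1/2}\max_m\frac{m^\beta}{\rho_m}\lesssim1,\tag{C.2}$$

where the constant $C$ in the first inequality does not depend on $c_0$.

**Densities** Let $\gamma$ be the multiple of $\partial_1^{2d}\varphi$ with $\int\gamma\varphi=1$. It exists because $\int(\partial_1^d\varphi)^2>0$, and it has integral zero. Put $\gamma_{m,j}(x)=\gamma(mx-j)$.

For $k\ge8$, the Varshamov–Gilbert lemma [Tsy09, Lemma 2.9] provides at least $2^{k/8}+1$ words in $\{\pm1\}^k$ at mutual Hamming distance at least $k/8$. Discarding one if necessary, we obtain a code $\Omega_m$ of even size. For $\omega=(\omega_m)\in\prod_m\Omega_m$, let $P_\omega$ have density

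$$p_\omega=1+\sum_{m\in\mathcal M}\rho_m\sum_j\omega_{m,j}\gamma_{m,j}.$$

The inner sum has $C^s$ norm $O(m^s)$. By (C.2), a small $c_0$ ensures that $\rho_m\le1$ and $\|p_\omega-1\|_{C^s}\le1/2$. The same bound holds with any scale omitted.

Define the normalized local masses

$$y_{m,j}(Q):=\Big(k\,Q\varphi_{m,j}-\int\varphi\Big)\Big/\rho_m.$$

Scale $m$ contributes exactly $\omega_{m,j}$ to $y_{m,j}(P_\omega)$. A scale $m'<m$ contributes at most $C\rho_{m'}/\rho_m=C(m'/m)^{d/2}$ in absolute value. For $m'>m$, integrating by parts $2d$ times bounds the contribution by $C(\rho_{m'}/\rho_m)(m/m')^{2d}=C(m/m')^{3d/2}$. For large $\Gamma$, therefore,

$$|y_{m,j}(P_\omega)-\omega_{m,j}|\le1/4.\tag{C.3}$$

Let $z(x)=\cos(2\pi x_1)$. The same integration by parts gives

$$|P_\omega z|\lesssim\sum_m\rho_mm^{-2d}\lesssim n^{-1/2}=o(\delta).\tag{C.4}$$

**Labels that cannot be learned** This step is a second-moment random coding argument. Split each $\Omega_m$ into $I_m\ge2^{k/8}/2$ pairs. In each pair, toss an independent fair coin to give one word the label $\iota_m=+1$ and the other the label $-1$. Let $\mathbf P^\pm$ be the mixture of the $P_\omega^{\otimes n}$ in which the $\omega_m$ are independent and uniform among the words labelled $\pm1$.

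Pass from $\mathbf P^+$ to $\mathbf P^-$ by switching one scale at a time. When scale $m$ is switched, the mixing weights at the other scales are independent of its coins. For fixed words at those scales, the difference has the form

$$I_m^{-1}\sum_{i\le I_m}\xi_i\big(P_{i,1}^{\otimes n}-P_{i,2}^{\otimes n}\big),$$

where the $\xi_i$ are independent signs and $P_{i,1},P_{i,2}$ correspond to the $i$th pair.

Let $P_*$ be the measure with scale $m$ omitted. Its density is at least $1/2$, so each likelihood ratio with respect to $P_*^{\otimes n}$ has second moment at most $(1+C\rho_m^2)^n\le e^{Cc_0^2k}$. By the Cauchy–Schwarz inequality and independence of the signs, the expected $L^1$ norm of the difference is at most

$$2I_m^{-1/2}e^{Cc_0^2k/2}\lesssim e^{-ck},$$

provided $c_0$ is small. These bounds sum to $o(1)$ over $\mathcal M$. For large $n$ we can therefore fix labels with

$$\mathrm{TV}(\mathbf P^+,\mathbf P^-)\le1/2.\tag{C.5}$$

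**A functional that reads the labels** Fix a smooth $h:\mathbb R\to[-1,1]$ with $h(y)=\operatorname{sign}y$ for $|y|\ge1/2$. Fix a smooth $b:\mathbb R\to[0,1]$ that vanishes on $(-\infty,9/10]$ and has $b(1)=1$. For $w\in\Omega_m$ and any probability measure $Q$, put

$$A_w(Q)=\frac1k\sum_jw_jh(y_{m,j}(Q)),\qquad G_m(Q)=\sum_{w\in\Omega_m}\iota_m(w)\,b(A_w(Q)),\qquad G=\frac1J\sum_mG_m.$$

Distinct words satisfy $A_w+A_{w'}\le7/4$. So at each $Q$ at most one word contributes to $G_m$ or its derivatives, and $|G|\le1$.

Each $G_m$ is a smooth function of finitely many integrals. By the chain rule, its gradient is

$$G'_{m,Q}=\rho_m^{-1}\sum_w\iota_m(w)b'(A_w(Q))\sum_jw_jh'(y_{m,j}(Q))\,\varphi_{m,j}.$$

Thus $\|G'_{m,Q}\|_\infty\lesssim1/\rho_m$, and (C.1) gives $\|G'_{m,Q}\|_{H^t}\lesssim m^t/\rho_m$. For $m\le m'$,

$$|\langle G'_{m,Q},G'_{m',Q}\rangle_{H^\beta}|\le\|G'_{m,Q}\|_{H^{2\beta}}\|G'_{m',Q}\|_{H^0}\lesssim\frac{m^\beta}{\rho_m}\frac{m'^\beta}{\rho_{m'}}\Big(\frac m{m'}\Big)^\beta.$$

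Either $J=1$, or $\beta=d/2$ and the last factor decays geometrically. In both cases the gradient $G'_Q=J^{-1}\sum_mG'_{m,Q}$ satisfies

$$\|G'_Q\|_\infty\lesssim1/\rho,\qquad\|G'_Q\|_{H^\beta}\lesssim J^{-1/2}\max_m m^\beta/\rho_m.\tag{C.6}$$

Next take $v\in\mathcal V_Q$ and $Q_t=(1+tv)Q$ for $0\le t\le1$. Dots denote derivatives in $t$. We have $|\dot A_w|\lesssim\|v\|_Q/\rho_m$, and the Cauchy–Schwarz inequality gives

$$|\ddot A_w|\le\rho_m^{-2}\sum_j|h''(y_{m,j}(Q_t))|\,(k\,Q\varphi_{m,j})\,Q(v^2\varphi_{m,j}).$$

If $h''(y_{m,j}(Q_t))\ne0$, then $k\,Q_t\varphi_{m,j}\le2$, and hence $k\,Q\varphi_{m,j}\le4$. Since $\sum_j\varphi_{m,j}\le1$, it follows that $|\ddot A_w|\lesssim Qv^2/\rho_m^2$. Therefore, uniformly in $Q$, $v$ and $t$,

$$|\dot G|\lesssim\|v\|_Q/\rho,\qquad|\ddot G|\lesssim Qv^2/\rho^2.\tag{C.7}$$

**Transfer to the IF** Define

$$\theta(Q):=c_1\delta^2\,G(Q)\sin(Qz/\delta).$$

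This functional is continuous along segments, and its gradient is

$$f_Q=c_1\delta\,G(Q)\cos(Qz/\delta)\,z+c_1\delta^2\sin(Qz/\delta)\,G'_Q.$$

By (C.2) and (C.6), $\|f_Q\|_\infty+\|f_Q\|_{H^\beta}\lesssim c_1$. By (C.2) and (C.7),

$$|\ddot\theta|\lesssim c_1(1+\delta/\rho+\delta^2/\rho^2)\,Qv^2\lesssim c_1Qv^2.$$

For small $c_1$, condition 2 in the definition of $\mathcal C$ therefore holds, even on the set of all probability measures.

Suppose that all words in $\omega$ have the same label $\iota$. By (C.3), $h(y_{m,j}(P_\omega))=\omega_{m,j}$ and $h'(y_{m,j}(P_\omega))=0$. Hence $G(P_\omega)=\iota$ and $G'_{P_\omega}=0$, so

$$f_{P_\omega}=\iota\,c_1\delta\cos(P_\omega z/\delta)\,z.$$

Its $H^\alpha$ norm is at most one for small $c_1$, and thus $(\theta,P_\omega)\in\mathcal C$. By (C.4), $\iota\int\psi_{P_\omega}z\,dx\ge c_1\delta/4$ for large $n$.

Any estimator $\hat\psi$ defines a test of $\mathbf P^+$ against $\mathbf P^-$ through the sign of $\int\hat\psi z\,dx$. Since $\theta$ is fixed, queries add no information. By (C.5), the test errs with probability at least $1/4$ under one of the two mixtures. Whenever it errs, the Cauchy–Schwarz inequality and $p_\omega\ge1/2$ give $\|\hat\psi-\psi_{P_\omega}\|_{P_\omega}^2\gtrsim\delta^2=\varepsilon_n^*$.

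This proves (ii). Together with Sections C.1 and C.2, it proves Theorem 4.1. □
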